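# A single-recursion proof that the 0–1 knapsack problem with group fairness is weakly NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Knapsack Problem with Group Fairness is a 0–1 knapsack problem in which the items are divided into disjoint classes, and the resource consumed by the packed items of each class must lie between two bounds. Malaguti, Paronuzzi and Santini (Optim. Lett., 2025) proved that it is weakly NP-hard by reformulating it as a multiple-choice knapsack problem and combining two dynamic programmes. We give a shorter, self-contained proof that uses one recursion with one base case. For non-negative integer data, the recursion solves the problem in $O(nc\bar h)$ arithmetic operations, where $n$ is the number of items, $c$ the capacity and $\bar h$ the largest resource upper bound. We also show that, unless P = NP, $\bar h$ cannot be replaced by the largest difference between the two bounds of a class. This corrects the running time reported with the original proof.

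**Keywords** Knapsack problems · Fairness · Dynamic programming · Computational complexity

## 1 Introduction

This paper gives a short proof of the complexity classification of the Knapsack Problem with Group Fairness (KPGF). An instance consists of a knapsack of capacity $c$ and $n$ items, divided into non-empty disjoint classes $J_1,\dots,J_\ell$. Item $j$ has a profit $p_j$, a weight $w_j$ and a resource consumption $h_j$, and class $k$ has bounds $\underline h_k\le\bar h_k$. All data are non-negative integers. We seek a most profitable set of items that fits in the knapsack and whose resource consumption in each class $k$ lies in $[\underline h_k,\bar h_k]$. In participatory budgeting, for instance, the items are projects, the classes are districts, and the bounds control what each district receives.

Patel et al. [9] introduced the cases $h_j=1$, $h_j=w_j$ and $h_j=p_j$. Malaguti et al. [8] allowed an arbitrary resource and proved, as their Proposition 3.2, that the KPGF is weakly NP-hard: it is NP-hard and has a pseudo-polynomial algorithm. The substance of the result is the algorithm, which they obtain in four steps:

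1. They reformulate the KPGF as a Multiple-Choice Knapsack Problem (MCKP) with one variable per feasible packing of a class.
2. They show that one packing per class and weight is enough.
3. They generate these packings by Dynamic Programming (DP).
4. They solve the reduced MCKP with a second DP algorithm, taken from the literature.

We replace all four steps by one observation. If the items are listed class by class, then deciding whether to pack the first item leaves a problem of the same form, in which only the capacity and the bounds of the leading class can have changed. Plain enumeration therefore meets only pseudo-polynomially many distinct subproblems, and it suffices to solve each of them once.

The resulting algorithm takes $O(nc\bar h)$ operations, where $\bar h=\max_k\bar h_k$. (In asymptotic bounds, we read $c$ and $\bar h$ as at least one.) The approach of [8], with the correction explained in Sect. 3.2, takes $O(nc\bar h+\ell c^2)$ operations. The simpler proof thus also removes the term that is quadratic in the capacity.

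Section 2 credits the ideas on which we build. Section 3 contains the model and the proofs, and Sect. 4 concludes.

## 2 Literature review

We first discuss algorithms for the KPGF (Sect. 2.1) and then the origins of the technique that we use (Sect. 2.2).

### 2.1 Knapsack problems with group fairness

The algorithms for the KPGF that we know from earlier work with running-time guarantees have two levels: they compute candidate packings for each class separately, and then combine the classes. Patel et al. [9] do so on rounded data to obtain approximation algorithms, some of which may slightly violate the constraints. They also use Subset Sum to prove that finding a feasible solution is NP-hard, and our hardness argument is a variant of theirs. Malaguti et al. [8] give the exact two-level algorithm described above. We are not aware of another proof of their result for an arbitrary resource.

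### 2.2 Problems solved by similar recursions

Our recursion extends Bellman's recursion for the classical knapsack problem [1], and the idea of scanning grouped items in one pass is not ours. The closest precedent is the first algorithm of Ciccarelli et al. [4] for the Colored Knapsack Problem; see also Ciccarelli and Furini [3]. It sorts the items by colour, counts the packed items of the current colour, and resets the counter when the colour changes. That algorithm has a five-index table and enforces a different constraint, so it does not solve the KPGF. We use the same reset, apply it to the resource, and test the lower bound of a class just before resetting.

Class-by-class scans are also used for the knapsack problem with setups by Chebil and Khemakhem [2] and by Pferschy and Scatamacchia [10]. The advantage of carrying one table through an instance over merging separately computed tables goes back at least to the left-right DP of Johnson and Niemi [7] for tree knapsacks. Cunningham and Geelen [5] exploit a more general principle to solve integer programmes with non-negative matrices of bounded branch-width in pseudo-polynomial time.

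Our proofs use none of these results. The only fact that we take from the literature is that Subset Sum is NP-complete [6, problem SP13]. This problem asks, given positive integers $a_1,\dots,a_n$ and $t$ in binary, whether some subset of the $a_j$ sums to $t$.

## 3 Mathematical formulation and complexity

Let the binary variable $x_j$ indicate whether item $j$ is packed. As in [8], the KPGF is the following integer programme.

$$\max\quad \sum_{j=1}^n p_jx_j \tag{1a}$$

$$\text{subject to}\quad \sum_{j=1}^n w_jx_j\le c \tag{1b}$$

$$\underline h_k\le\sum_{j\in J_k}h_jx_j\le\bar h_k\qquad\forall k\in\{1,\dots,\ell\} \tag{1c}$$

$$x_j\in\{0,1\}\qquad\forall j\in\{1,\dots,n\}. \tag{1d}$$

We number the items so that those of $J_1$ come first, then those of $J_2$, and so on. An item *closes* its class if it is the last item of that class.

### 3.1 Dynamic programming algorithm

Consider an item $j\in J_k$, a residual capacity $W\in\{0,\dots,c\}$, and an amount $H\in\{0,\dots,\bar h_k\}$ of resource already consumed by class $k$. Subproblem $P(j,W,H)$ asks for binary values $x_j,\dots,x_n$ that maximise $\sum_{i\ge j}p_ix_i$ subject to

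$$\sum_{i\ge j}w_ix_i\le W,\qquad \underline h_k\le H+\sum_{i\in J_k,\ i\ge j}h_ix_i\le\bar h_k, \tag{2}$$

and to constraints (1c) for the classes after $k$. Let $z(j,W,H)$ be its optimal value, or $-\infty$ if it is infeasible. The KPGF itself is $P(1,c,0)$. The base case is the empty problem $P(n+1,W,0)$, whose value is $z(n+1,W,0)=0$ for every $W\in\{0,\dots,c\}$.

Call a value $x\in\{0,1\}$ *admissible* for $P(j,W,H)$ if

$$w_jx\le W,\qquad H+h_jx\le\bar h_k,\qquad\text{and, when } j \text{ closes its class,}\quad H+h_jx\ge\underline h_k.$$

The recursion is

$$z(j,W,H)=\max_{x\text{ admissible}}\big\{p_jx+z(j+1,\,W-w_jx,\,H_x)\big\},\qquad H_x=\begin{cases}0&\text{if } j \text{ closes its class,}\\ H+h_jx&\text{otherwise,}\end{cases} \tag{3}$$

where the maximum of the empty set is $-\infty$.

**Proposition 3.1** *The KPGF is weakly NP-hard. More precisely, it is NP-hard, and $O(nc\bar h)$ arithmetic operations suffice to find an optimal solution or to establish that the instance is infeasible.*

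*Proof* We first verify (3). In any feasible solution of $P(j,W,H)$, the value of $x_j$ is admissible. This follows from (2), because weights and resource consumptions are non-negative, and because the resource sum is just $h_jx_j$ when $j$ closes its class.

Now fix $x_j$ to an admissible value $x$. This earns $p_jx$ and leaves capacity $W-w_jx\ge0$.

- If $j$ does not close its class, the resource constraint in (2) keeps its form, with $j+1$ and $H+h_jx$ in place of $j$ and $H$.
- If $j$ closes its class, that constraint has no variables left and holds by admissibility. The next class, if there is one, has consumed nothing.

In both cases, the problem in the remaining variables is exactly $P(j+1,W-w_jx,H_x)$. Maximising over $x$ gives (3).

We evaluate (3) for $j=n,n-1,\dots,1$. There are at most $n(c+1)(\bar h+1)$ entries, and each is the maximum of at most two terms. The instance is infeasible exactly when $z(1,c,0)=-\infty$. Otherwise, following the maximising values of $x$ from $(1,c,0)$ gives an optimal solution. Finite entries lie between $0$ and $\sum_jp_j$, so they have polynomial length and the algorithm is pseudo-polynomial.

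For hardness, map a Subset Sum instance $a_1,\dots,a_n,t$ to the one-class instance

$$c=n,\qquad p_j=w_j=1,\qquad h_j=2a_j,\qquad \underline h_1=2t,\qquad \bar h_1=2t+1. \tag{4}$$

Every set of items fits in the knapsack and consumes an even amount of resource. Hence (4) is feasible if and only if some subset of the $a_j$ sums to $t$. □

We remark that the proof needs no step that combines the classes. They interact only through the residual capacity $W$, which (3) hands on from each class to the next. This is why the term $\ell c^2$ of the MCKP step does not arise. Counting the entries class by class gives the finer bound $O\big((c+1)\sum_k|J_k|(\bar h_k+1)\big)$.

### 3.2 Dependence on the resource bounds

Let $\Delta=\max_k(\bar h_k-\underline h_k)$. The proof of Proposition 3.2 in [8] reports a running time of $O(nc\Delta)+O(\ell c^2)$, where $\Delta$ is denoted by $h$. When $\Delta$ is much smaller than $\bar h$, this can be smaller than our bound. However, the reduction already given shows that no such guarantee is possible unless P = NP.

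**Proposition 3.2** *Unless P = NP, no algorithm solves the KPGF in time polynomial in the input length, $c$ and $\Delta$.*

*Proof* Instance (4) has $c=n$ and $\Delta=1$, so such an algorithm would decide Subset Sum in polynomial time. □

The discrepancy is only a matter of counting states. In [8], the final resource level of class $k$ lies in $\{\underline h_k,\dots,\bar h_k\}$, but their recursion (5) also passes through the levels below $\underline h_k$. Including those levels turns their bound into $O(nc\bar h+\ell c^2)$. Their conclusion that the KPGF is weakly NP-hard is unaffected, and Proposition 3.1 implies both that conclusion and the corrected bound.

## 4 Conclusions

We have proved that the KPGF is weakly NP-hard by fixing one variable at a time and counting the subproblems that arise. The proof needs no extended formulation, no selection of representative packings and no algorithm for the MCKP. It covers arbitrary non-negative integer resources with both lower and upper bounds, and it gives a running time of $O(nc\bar h)$.

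Our comparison with [8] concerns the proofs and their worst-case bounds. We have run no experiments, and the implementation in [8] benefits from preprocessing and a specialised MCKP solver. Whether recursion (3) is also faster on their benchmark instances remains to be tested.
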